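\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}

\title{Kennedy-O'Hagan prediction with a Lipschitz computer model: sharp limits for fixed and sequential physical designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{TW18} show that the Kennedy-O'Hagan predictor has uniform error $O(n^{-\upsilon/d})$ on space-filling designs with $n$ noise-free runs, provided that the discrepancy is smooth at every value of the calibration parameter. The model itself asks for smoothness at one value only. In this work we find the minimax error under this weaker condition, for cheap computer models on unit cubes that are Lipschitz in $q$ calibration parameters and $\alpha$-H\"older in $d$ control variables, with $\alpha\le\upsilon$. If $d/\upsilon\le q<d/\alpha$, the error is of order $n^{-\alpha/d}$ for designs that ignore the computer model, $n^{-1/q}\log n$ for fixed designs tailored to it, and $n^{-1/q}$ for sequential designs. The logarithm is exact and comes from the girth of a sparse graph. For $\alpha<\upsilon$, the rate $n^{-\upsilon/d}$ survives with fixed designs if and only if $q<d/\upsilon$, and with sequential designs if and only if $q\le d/\upsilon$. The predictor at the posterior mode attains all these rates. For noisy data and fixed designs we find the minimax rate up to a logarithmic factor when $d/\upsilon\le q<d/\alpha$, and up to constants otherwise.
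\end{abstract}

\section{Introduction}

Computer simulation is now a routine companion of physical experimentation. A simulation run often costs far less than a physical trial. However, the code contains unknown constants, called \textit{calibration parameters}, and it remains imperfect even when they are set correctly. \cite{KO01} handle both difficulties by writing the physical response as the computer output at an unknown parameter plus a discrepancy function with a Gaussian process prior. We call this the KO model. \cite{TW16} find that the resulting parameter estimate can depend on the prior even in the limit. \cite{TW18} prove that prediction behaves better. With a Mat\'ern kernel of smoothness $\upsilon$ and $n$ noise-free runs spread evenly in $d$ dimensions, the uniform error is $O(n^{-\upsilon/d})$. They also observe that, in their setting, calibration does not improve the rate.

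Their theorem requires the difference between the physical response and the computer output to be smooth for \textit{every} parameter value. The minimax bounds of \cite{DC18} are likewise developed for codes whose output always lies in the native space of the kernel, and the faster rates of \cite{TWW20} require further smoothness. Such conditions exclude a code that captures a kink whose position depends on the parameter. At the correct value the kink cancels and the discrepancy is smooth, but at other values it does not cancel.

This paper determines how far the prediction theory can be extended to such codes. We require a smooth discrepancy at the true parameter only. The code is Lipschitz in its $q$ parameters and has H\"older smoothness $\alpha\le\upsilon$ in the control variables. The case $\alpha=1$ is the Lipschitz condition in Theorem 3 of \cite{TW18}. The answer depends on how the physical design is chosen. For noise-free data, the minimax uniform errors have the following exact orders.
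\begin{center}
\begin{tabular}{lccc}
\hline
Physical design & $q<d/\upsilon$ & $d/\upsilon\le q<d/\alpha$ & $q\ge d/\alpha$\\
\hline
ignores the code & $n^{-\alpha/d}$ & $n^{-\alpha/d}$ & $n^{-\alpha/d}$\\
fixed, tailored to the code & $n^{-\upsilon/d}$ & $n^{-1/q}\log n$ & $n^{-\alpha/d}$\\
sequential & $n^{-\upsilon/d}$ & $n^{-1/q}$ & $n^{-\alpha/d}$\\
\hline
\end{tabular}
\end{center}
The main result is the central entry. Its lower bound holds for all predictors, even if the code is known to be perfect. Its upper bound is attained by the KO predictor on a greedily constructed design.

Physical designs for calibration are studied by \cite{LDS17}, \cite{KJ20} and \cite{ZH26}. In particular, \cite{KJ20} combine space-filling points with points selected from the computer model, and our designs share this form. We know of no earlier minimax rates for such designs. In approximation theory, \cite{U25} bounds the uniform recovery error by entropy numbers, and \cite{KNU24} bound the gain from sequential sampling. Both results concern convex classes, whereas the outputs of a nonlinear code need not form a convex set. For an $N$-dimensional linear space, $2N$ points control the uniform norm within a factor of order $\sqrt N$ \citep{KPUU24}. For differences of two computer outputs we obtain a logarithmic factor, at the price of an additive term.

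Several ideas in the proofs come from combinatorics. The fixed design is a stable version of the theorem of \cite{B72} on separating sets, and it is analyzed like the greedy spanner of \cite{A93}. The lower bound uses a greedy construction of large girth in the spirit of \cite{ES63}. \cite{M96} uses graphs of large girth to obstruct metric embeddings. The sequential design adapts the elimination rule of \cite{MS08} for density estimation.

The rest of the article is arranged as follows. Section \ref{sec:review} recalls the KO predictor and states our assumptions. Section \ref{sec:theory} gives the results, first without noise and then with noise. Section \ref{sec:disc} discusses their scope. The proofs are in Appendix \ref{app}.

\section{Review of the Model and the Predictor}\label{sec:review}

Let $\Omega=[0,1]^d$ be the experimental region and $\Theta=[0,1]^q$ the parameter domain. The code is cheap, so its output $y^s(x,\theta)$ is a known function. The physical responses at a design $\bx=\{x_1,\ldots,x_n\}\subset\Omega$ are
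\begin{equation}\label{model}
y_i^p=\zeta(x_i)+e_i,\qquad \zeta=y^s(\cdot,\theta_0)+\delta,
\end{equation}
where $\theta_0\in\Theta$ and the discrepancy $\delta$ are unknown. We write $\|f\|_\infty$ for the uniform norm on $\Omega$, and $\|f\|_\bx=\max_{x\in\bx}|f(x)|$.

Fix a Mat\'ern kernel $\Phi$ with smoothness $\upsilon\ge1$ and a given scale, and let $\cN$ be its native space on $\Omega$. We use two standard facts \citep{W05,TW18}. First, $\cN=H^{\upsilon+d/2}(\Omega)$ with equivalent norms. Second, the kernel interpolant of a vector $v$ on distinct points $\bx$ has the least native norm among all interpolants. Its squared norm is $v^{\rm T}\Sigma^{-1}v$, where $\Sigma=(\Phi(x_i,x_j))_{ij}$.

Suppose that $e_i=0$, and discard repeated design points. Under a uniform prior for $\theta_0$, a posterior mode is
\[
\hat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\,(\mathbf y^p-y^s(\bx,\theta))^{\rm T}\Sigma^{-1}(\mathbf y^p-y^s(\bx,\theta)).
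\]
Let $\hat\delta$ be the kernel interpolant of $\mathbf y^p-y^s(\bx,\hat\theta)$. We call $\hat\zeta=y^s(\cdot,\hat\theta)+\hat\delta$ the \textit{KO predictor}. Comparing $\hat\theta$ with $\theta_0$ gives
\begin{equation}\label{KOprop}
\|\hat\zeta-\zeta\|_\bx=0,\qquad \|\hat\delta\|_\cN\le\|\delta\|_\cN.
\end{equation}

Theorem 1 of \cite{TW18} bounds the prediction error by a multiple of $h^\upsilon\sup_\theta\|\zeta-y^s(\cdot,\theta)\|_\cN$, where $h$ is the fill distance of $\bx$. We allow this supremum to be infinite. Fix $0<\alpha\le\upsilon$, and let $\cS$ be the class of computer models with
\[
\|y^s(\cdot,\theta)\|_{C^\alpha}\le1,\qquad \|y^s(\cdot,\theta)-y^s(\cdot,\theta')\|_\infty\le\|\theta-\theta'\|
\]
for all $\theta,\theta'\in\Theta$. The $C^\alpha$ norm bounds the derivatives up to order $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-H\"older constants of those of order $k$. The possible true processes form the class
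\[
\cZ(y^s)=\{y^s(\cdot,\theta_0)+\delta:\ \theta_0\in\Theta,\ \|\delta\|_\cN\le1\}.
\]

\section{Theoretical Results}\label{sec:theory}

We call $d/\upsilon\le q<d/\alpha$ the \textit{middle range}, and define
\[
(\kappa,g_n)=\begin{cases}
(\upsilon/d,\ 1), & q<d/\upsilon,\\
(1/q,\ \log n), & d/\upsilon\le q<d/\alpha,\\
(\alpha/d,\ 1), & q\ge d/\alpha.
\end{cases}
\]
Thus $\kappa=\min\{\upsilon/d,\max(\alpha/d,1/q)\}$. Unless indicated otherwise, positive constants $c,C$ depend only on $d,q,\alpha$, the kernel and the noise variance. We assume throughout that $n$ exceeds such a constant.

\subsection{Noise-Free Physical Data}

For a design with at most $n$ points, let
\[
E(y^s,\bx)=\inf_{\tilde\zeta}\sup_{\zeta\in\cZ(y^s)}\|\tilde\zeta-\zeta\|_\infty,
\]
where the predictor $\tilde\zeta$ is any function of the code, the design and the data. We compare
\[
E_n^{\rm blind}=\inf_\bx\sup_{y^s\in\cS}E(y^s,\bx)\quad\text{and}\quad
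E_n^{\rm fix}=\sup_{y^s\in\cS}\inf_\bx E(y^s,\bx).
\]
In the first quantity the design ignores the code, as a space-filling design does. In the second it may depend on the code, but it is fixed before any response is seen. We define $E_n^{\rm seq}$ like $E_n^{\rm fix}$, except that each design point may also depend on the earlier responses.

Half of the runs are spent on a grid that removes the discrepancy. Let $p=\lfloor\upsilon\rfloor$, let $J\asymp n^{1/d}$ be the largest integer with $(pJ+1)^d\le n/2$, and put $\bx_0=\{0,1/(pJ),\ldots,1\}^d$.

\begin{lemma}\label{lem:grid}
There is a linear map $Q:C(\Omega)\to C(\Omega)$ such that, with $T=I-Q$,
\[
\|Qf\|_\infty\le C\|f\|_{\bx_0},\quad
\|Tf\|_\infty\le Cn^{-\alpha/d}\|f\|_{C^\alpha},\quad
\|Tf\|_\infty\le Cn^{-\upsilon/d}\|f\|_\cN.
\]
\end{lemma}

The remaining runs must distinguish the functions $Ty^s(\cdot,\theta)$ from one another. Suppose that these functions fall into $N$ small groups. One point for each pair of groups would require about $N^2$ runs. The next lemma, with $k\ge\log_2N$, needs only $3N$.

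\begin{lemma}\label{lem:fixed}
Let $\cF\subset C(\Omega)$ be compact and covered by $N$ sets of diameter at most $\rho>0$. For every integer $k\ge1$ there is a set $\bz\subset\Omega$ of at most $N(N^{1/k}+1)$ points such that
\[
\|f-f'\|_\infty\le4k\,(\|f-f'\|_\bz+\rho)\qquad\text{for all }f,f'\in\cF.
\]
\end{lemma}

The construction repeatedly takes the most distant pair that violates the inequality and adds a point at which that pair differs most. Each such pair is an edge between two groups. These edges cannot form a short cycle, so there are few of them. Combining the two lemmas gives a stability inequality for the KO model.

\begin{lemma}\label{lem:stable}
For each $y^s\in\cS$ there is a design $\bx$ with at most $n$ points such that every function $u=y^s(\cdot,\theta)-y^s(\cdot,\theta')+f$, with $\theta,\theta'\in\Theta$ and $f\in\cN$, satisfies
\[
\|u\|_\infty\le Cg_n\left\{\|u\|_\bx+n^{-\kappa}(1+\|f\|_\cN)\right\}.
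\]
\end{lemma}

A sequential design can eliminate one group with each run, and so avoids the factor $k$.

\begin{lemma}\label{lem:seq}
Let $\cF$, $N$ and $\rho$ be as in Lemma \ref{lem:fixed}. There is a rule that evaluates an unknown function $w$ at a set $\bz$ of at most $N-1$ sequentially chosen points, such that
\[
\|f-f'\|_\infty\le2\max(\|f-w\|_\bz,\|f'-w\|_\bz)+4\rho\qquad\text{for all }f,f'\in\cF.
\]
\end{lemma}

We now turn to lower bounds. The usual argument places $K$ disjoint bumps in $\Theta$, and the Lipschitz condition limits their height to order $K^{-1/q}$. The following lemma gains a factor $\log K$ by using functions with overlapping supports, each of which separates exactly one of $K$ pairs.

\begin{lemma}\label{lem:pairs}
For each cube $B\subset\Theta$ there is a constant $c_B>0$ with the following property. For all sufficiently large $K$ and all $0<\varepsilon\le c_BK^{-1/q}\log K$, there are points $t_j,t_j'\in B$ and $1$-Lipschitz functions $a_j:\Theta\to[0,\varepsilon]$, $1\le j\le K$, which vanish outside $B$ and satisfy
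\[
a_i(t_j)-a_i(t_j')=\begin{cases}\varepsilon,&i=j,\\0,&i\ne j.\end{cases}
\]
\end{lemma}

We attach each $a_j$ to its own small region of $\Omega$. The computer outputs at $t_j$ and $t_j'$ then agree exactly outside region $j$, so a fixed design has to visit every region. This leads to the main theorem.

\begin{theorem}\label{th:main}
Suppose $\upsilon\ge1$, $0<\alpha\le\upsilon$, and the physical data are noise-free. Then
\[
E_n^{\rm blind}\asymp n^{-\alpha/d},\qquad E_n^{\rm fix}\asymp g_n\,n^{-\kappa},\qquad E_n^{\rm seq}\asymp n^{-\kappa}.
\]
In each case there is a design of the given type for which $\|\hat\zeta-\zeta\|_\infty$ is at most $C(1+\|\delta\|_\cN)$ times the stated rate, for all $\theta_0\in\Theta$ and $\delta\in\cN$. If $q\ge d/\upsilon$, the lower bounds hold even when $\delta$ is known to be zero.
\end{theorem}

For example, take $d=4$, $\upsilon=2$ and $\alpha=1$, so that the rate of \cite{TW18} is $n^{-1/2}$. A design that ignores the code can guarantee only $n^{-1/4}$. With one calibration parameter, a tailored fixed design restores $n^{-1/2}$. With two parameters, the best fixed design gives $n^{-1/2}\log n$, and sequential experimentation is needed to recover $n^{-1/2}$.

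The least favorable code in Theorem \ref{th:main} changes with $n$. A single code comes arbitrarily close to the same bound along a subsequence.

\begin{theorem}\label{th:single}
Under the conditions of Theorem \ref{th:main}, suppose that $q$ is in the middle range, and let $b_n\downarrow0$. Then there is one $y^s\in\cS$ such that, for infinitely many $n$,
\[
E(y^s,\bx)\ge b_n\,n^{-1/q}\log n
\]
for every fixed design $\bx$ with $n$ points. This holds even when $\delta$ is known to be zero.
\end{theorem}

Taking $b_n=(\log n)^{-1/2}$ gives one code for which the ratio of the best fixed-design error to the best sequential error is unbounded.

\subsection{Noisy Physical Data}

Now let the $e_i$ in (\ref{model}) be independent $N(0,\sigma^2)$ with fixed $\sigma>0$. Consider
\[
R_n=\sup_{y^s\in\cS}\ \inf_{\bx,\,\tilde\zeta}\ \sup_{\zeta\in\cZ(y^s)}\mathbb E\|\tilde\zeta-\zeta\|_\infty,
\]
where $\bx$ is a fixed design with $n$ runs and replicates are allowed. For the upper bound we replicate the design of Lemma \ref{lem:stable}. We then choose the member of $\cZ(y^s)$ with the least maximal deviation from the averaged responses.

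\begin{theorem}\label{th:noisy}
Suppose $\upsilon\ge1$ and $0<\alpha\le\upsilon$. Outside the middle range,
\[
R_n\asymp\left(\frac{\log n}{n}\right)^{\kappa/(2\kappa+1)}.
\]
In the middle range,
\[
c\left(\frac{(\log n)^{q}}{n}\right)^{1/(q+2)}\le R_n\le C\left(\frac{(\log n)^{q+3}}{n}\right)^{1/(q+2)}.
\]
\end{theorem}

\cite{TW18} derive the uniform rate $n^{-\upsilon/(2\upsilon+2d)}$ from their Theorem 3. This rate corresponds to $\kappa=\upsilon/(2d)$. Hence, over the class of Lipschitz codes ($\alpha=1$), it can be improved by a power of $n$ when $\upsilon\min(q,d)<2d$. When $\upsilon\min(q,d)>2d$, no fixed design and no predictor can guarantee it. In that case their uniform bound needs more than Lipschitz continuity of the code, for instance the Sobolev condition of their noise-free analysis.

\section{Discussions}\label{sec:disc}

We have found how much of the prediction theory of \cite{TW18} remains when the discrepancy is smooth at the true parameter only. If $\alpha<\upsilon$ and $q<d/\alpha$, calibration improves the worst-case rate by a power of $n$. This gain is unavailable to designs that ignore the code, however small their fill distance is. Among fixed designs, a grid together with model-based points is optimal in order, which gives theoretical support to the design form proposed by \cite{KJ20}.

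The results have several limitations. Our noise-free upper bounds concern the posterior mode, and we have not analyzed the predictor averaged over the posterior of $\theta_0$. With noise, the power of the logarithm in the middle range is not determined. The predictor in Theorem \ref{th:noisy} also uses the bound on $\|\delta\|_\cN$, and it differs from the penalized least squares predictor of \cite{TW18}. The design in Lemma \ref{lem:fixed} requires repeated global optimization over $\Theta\times\Theta\times\Omega$, and we make no claim about its computational cost. Finally, the rates are worst cases over Lipschitz codes. Codes with more smoothness in $\theta$ may admit faster rates.

\appendix
\section{Technical Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Divide $\Omega$ into $J^d$ equal cubes. On each cube, let $Qf$ be the tensor-product Lagrange interpolant of degree $p$ in each variable, with nodes in $\bx_0$. The pieces agree on common faces, so $Qf$ is continuous. The Lebesgue constant on a cube does not depend on $J$, which gives the first bound. It also follows that, on each cube, $|Tf|$ is at most $C$ times the uniform distance from $f$ to the polynomials of degree $p$ on that cube. Since $\lceil\alpha\rceil-1\le p$, Taylor's theorem gives the second bound.

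For the third bound, extend $f$ to $\mathbb R^d$ with $H^{\upsilon+d/2}$ norm at most $C\|f\|_\cN$. Write $f=f_1+f_2$, where $f_1$ contains the frequencies $\|\omega\|\le J$. Since $p+1>\upsilon$, Fourier inversion and the Cauchy-Schwarz inequality give
\[
\|f_2\|_\infty\le CJ^{-\upsilon}\|f\|_\cN,\qquad
\max_{|\beta|=p+1}\|\partial^\beta f_1\|_\infty\le CJ^{p+1-\upsilon}\|f\|_\cN.
\]
Apply the first bound to $f_2$ and Taylor's theorem to $f_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
Partition $\cF$ into at most $N$ groups of diameter at most $\rho$. Start with $\bz=\emptyset$ and $\|\cdot\|_\emptyset=0$. Call a pair $(f,f')$ \textit{unresolved} if
\[
\|f-f'\|_\infty\ge4k(\|f-f'\|_\bz+\rho).
\]
The unresolved pairs form a compact set. If it is nonempty at step $j$, choose an unresolved pair $(f_j,f_j')$ that maximizes $d_j=\|f_j-f_j'\|_\infty$. Add to $\bz$ a point $z_j$ with $|f_j(z_j)-f_j'(z_j)|=d_j$. The unresolved set shrinks as $\bz$ grows, so $d_1\ge d_2\ge\cdots$. Therefore
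\begin{equation}\label{greedy}
\rho\le\frac{d_i}{4k},\qquad |f_j(z_i)-f_j'(z_i)|+\rho\le\frac{d_j}{4k}\le\frac{d_i}{4k}\quad(j>i).
\end{equation}

Form a multigraph on the groups, in which edge $j$ joins the groups of $f_j$ and $f_j'$. Suppose that it has a cycle of length $t\le2k$, counting a loop as a cycle of length one and a double edge as a cycle of length two. Let $i$ be the smallest label on the cycle. Go from $f_i$ to $f_i'$ around the rest of the cycle, evaluating all functions at $z_i$. There are $t$ steps within groups, each changing the value by at most $\rho$, and $t-1$ steps along edges with labels $j>i$. By (\ref{greedy}),
\[
d_i=|f_i(z_i)-f_i'(z_i)|\le t\,\frac{d_i}{4k}\le\frac{d_i}{2}.
\]
This is impossible because $d_i\ge4k\rho>0$. So the graph is simple and has no cycle of length at most $2k$.

Such a graph has at most $N(N^{1/k}+1)$ edges. Otherwise, repeated deletion of vertices of degree at most $N^{1/k}+1$ leaves a nonempty subgraph in which all degrees exceed $N^{1/k}+1$. In this subgraph, more than $N$ non-backtracking walks of length $k$ start from any vertex. Two of them end at the same vertex, which produces a cycle of length at most $2k$. Hence the procedure stops after at most $N(N^{1/k}+1)$ steps, and then no pair is unresolved.
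\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Put $D=y^s(\cdot,\theta)-y^s(\cdot,\theta')$, so that $u=Qu+TD+Tf$. For any design $\bx\supset\bx_0$, Lemma \ref{lem:grid} gives
\begin{equation}\label{split}
\|u-TD\|_\infty\le C\left(\|u\|_\bx+n^{-\upsilon/d}\|f\|_\cN\right).
\end{equation}
If $q\ge d/\alpha$, take $\bx=\bx_0$ and use $\|TD\|_\infty\le Cn^{-\alpha/d}$.

Otherwise consider $\cF=\{Ty^s(\cdot,\theta):\theta\in\Theta\}$. The map $\theta\mapsto Ty^s(\cdot,\theta)$ is $C$-Lipschitz into $C(\Omega)$. So $\cF$ is compact, and for every integer $M\geq 1$ it is covered by $N=M^q$ sets of diameter at most $\rho=C/M$. We choose $M$ and $k$ as follows.

In the middle range, take $M=\lfloor(n/6)^{1/q}\rfloor$ and $k=\lceil\log_2n\rceil$. Then $N(N^{1/k}+1)\le3N\le n/2$.

If $q<d/\upsilon$, take $M=\lceil n^{\upsilon/d}\rceil$ and a constant $k$ with $(1+1/k)q\upsilon/d<1$. Then $N(N^{1/k}+1)=o(n)$.

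In both cases $k\le Cg_n$ and $\rho\le Cn^{-\kappa}$, and Lemma \ref{lem:fixed} provides a set $\bz$ of at most $n/2$ points. With $\bx=\bx_0\cup\bz$,
\[
\|TD\|_\infty\le4k\left(\|TD\|_\bz+\rho\right)\le4k\left(\|u\|_\bx+\|u-TD\|_\infty+\rho\right).
\]
The result follows from (\ref{split}) and $\kappa\le\upsilon/d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seq}]
Partition $\cF$ as before and choose one representative from each group. While two or more representatives remain, take the remaining pair at the largest uniform distance. Evaluate $w$ at a point $z$ where this distance is attained, and discard the member of the pair whose value is farther from $w(z)$, breaking ties arbitrarily.

Let $f_1,f_2$ be distinct representatives. Consider the first step at which one of them, say $f_1$, is discarded. Both are present at that step, so the pair chosen there is at distance at least $\|f_1-f_2\|_\infty$. Thus $|f_1(z)-w(z)|\ge\|f_1-f_2\|_\infty/2$. This proves the inequality for representatives, without the term $4\rho$. Replacing $f$ and $f'$ by their representatives costs at most $4\rho$.
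\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
Let $M=\lceil(3K)^{1/q}\rceil$ and $V=\{1,\ldots,M\}^q$. Write $|\cdot|_\infty$ for the maximum norm on $\mathbb R^q$, and join $v,w\in V$ by a \textit{grid edge} if $|v-w|_\infty=1$. Put $r=\lfloor\log K/(q\log3)\rfloor-1$.

We add $K$ further edges $v_jv_j'$, called \textit{links}, one at a time. Each link joins two vertices that belong to no earlier link and whose distance in the current graph exceeds $r$. This is always possible. Indeed, all degrees are at most $3^q$, so a ball of radius $r$ contains at most $3^{q(r+1)}\le K$ vertices, while at least $3K-2(K-1)>K$ vertices are still unlinked.

In the final graph, every cycle that contains a link has at least $r+2$ edges. To see this, consider the link on the cycle that was added last. The rest of the cycle was present at that time, so it has at least $r+1$ edges. Hence every simple path from $v_j$ to $v_j'$ that avoids link $j$ has at least $r+1$ edges. No two links share a vertex, so at least $r/2$ of these are grid edges.

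Let $D_j(w)$ be the least number of grid edges on a path from $v_j$ to $w$ that avoids link $j$. Then
\begin{gather*}
D_j(v_j)=0,\qquad D_j(v_j')\ge r/2,\qquad D_j(v_i)=D_j(v_i')\quad(i\ne j),\\
|D_j(v)-D_j(w)|\le|v-w|_\infty.
\end{gather*}
Let $\ell$ be the side length of $B$ and $b=\ell/(2M)$. Scale and translate $V$ to a lattice $\{t(v)\}$ of spacing $b$, lying in the cube of side $\ell/2$ concentric with $B$. For large $K$ and a suitable $c_B$,
\[
\varepsilon\le c_BK^{-1/q}\log K\le br/2\le\ell/4.
\]
Define
\[
a_j(\theta)=\max_{v\in V}\left(\varepsilon-bD_j(v)-|\theta-t(v)|_\infty\right)_+ .
\]
This function is $1$-Lipschitz, takes values in $[0,\varepsilon]$, and vanishes outside $B$. The Lipschitz property of $D_j$ gives $a_j(t(w))=(\varepsilon-bD_j(w))_+$. So the points $t_j=t(v_j)$ and $t_j'=t(v_j')$ have the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
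\textit{Upper bounds.} Put $D=y^s(\cdot,\hat\theta)-y^s(\cdot,\theta_0)$ and $f=\hat\delta-\delta$. By (\ref{KOprop}), the error $u=\hat\zeta-\zeta=D+f$ vanishes on the design, and $\|f\|_\cN\le2\|\delta\|_\cN$. The bound for fixed designs now follows from Lemma \ref{lem:stable}.

For any design containing $\bx_0$ we have $Qu=0$. Hence
\begin{equation}\label{base}
\|u\|_\infty\le\|TD\|_\infty+Cn^{-\upsilon/d}\|\delta\|_\cN,\qquad\|TD\|_\infty\le Cn^{-\alpha/d}.
\end{equation}
Taking the design $\bx_0$ proves the bound for $E_n^{\rm blind}$.

For the sequential design, first observe $\zeta$ on $\bx_0$. This determines $Q\zeta$, so each further run reveals one value of $w=T\zeta$. Apply Lemma \ref{lem:seq} to the class $\cF$ in the proof of Lemma \ref{lem:stable}, with $M=\lfloor(n/2)^{1/q}\rfloor$. On $\bz$ we have $T\hat\zeta=T\zeta=w$. Therefore, on $\bz$,
\[
Ty^s(\cdot,\hat\theta)-w=-T\hat\delta,\qquad Ty^s(\cdot,\theta_0)-w=-T\delta.
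\]
Lemmas \ref{lem:grid} and \ref{lem:seq} give $\|TD\|_\infty\le C(n^{-\upsilon/d}\|\delta\|_\cN+n^{-1/q})$. Together with (\ref{base}), this yields $\|u\|_\infty\le Cn^{-\kappa}(1+\|\delta\|_\cN)$.

\textit{Lower bounds.} Fix a smooth function $\varphi\geq 0$ with maximum one and compact support in $(0,1)^d$. Given a cube $A\subset\Omega$ and an integer $K$, divide $A$ into $\lceil K^{1/d}\rceil^d$ equal cubes. Place rescaled copies $\varphi_1,\ldots,\varphi_K$ of $\varphi$ in $K$ of them. The supports are disjoint, and scaling gives
\begin{equation}\label{bumps}
\Big\|\sum_j\lambda_j\varphi_j\Big\|_{C^\alpha}\le C_AK^{\alpha/d}\max_j|\lambda_j|,\qquad\|\varphi_j\|_\cN\le C_AK^{\upsilon/d}.
\end{equation}
Take $K=n+1$, so that every set of $n$ points misses the support of some $\varphi_j$. If two members of $\cZ(y^s)$ produce the same data and differ by $\varepsilon\varphi_j$, every predictor has error at least $\varepsilon/2$ for one of them. We use this three times.

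(i) \textit{Designs that ignore the code.} Take $A=\Omega$. Given $\bx$, choose $\varphi_j$ that vanishes on $\bx$. Let $y^s(x,\theta)=\varepsilon\theta^{(1)}\varphi_j(x)$, where $\theta^{(1)}$ is the first coordinate of $\theta$ and $\varepsilon=cn^{-\alpha/d}$. Then $y^s\in\cS$, and $\theta^{(1)}=0$ and $\theta^{(1)}=1$ give the same data.

(ii) \textit{Sequential designs.} Take $A=\Omega$. We claim that, for every $K\geq 2$ and $0<\varepsilon\le cK^{-\kappa}$, some $y^s\in\cS$ satisfies
\begin{equation}\label{star}
\{0,\varepsilon\varphi_1,\ldots,\varepsilon\varphi_K\}\subset\cZ(y^s).
\end{equation}
If $q<d/\upsilon$, take $y^s=0$ and use (\ref{bumps}). Otherwise $\kappa=\max(\alpha/d,1/q)$. We can then choose $t_0,\ldots,t_K\in\Theta$ at mutual distances at least $\varepsilon$ and set
\[
y^s(x,\theta)=\sum_{j=1}^K(\varepsilon-\|\theta-t_j\|)_+\,\varphi_j(x).
\]
This code lies in $\cS$, and it gives (\ref{star}) with $\delta=0$.

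Now run any sequential design on $\zeta=0$. It misses the support of some $\varphi_j$, so it selects the same points and sees the same data when $\zeta=\varepsilon\varphi_j$. Thus $E_n^{\rm fix}\ge E_n^{\rm seq}\ge cn^{-\kappa}$.

(iii) \textit{Fixed designs in the middle range.} Take any cubes $A\subset\Omega$ and $B\subset\Theta$. With the functions of Lemma \ref{lem:pairs}, define
\begin{equation}\label{hard}
y^s(x,\theta)=\sum_{j=1}^Ka_j(\theta)\varphi_j(x).
\end{equation}
At each $x$ at most one $\varphi_j$ is nonzero, so $y^s$ is $1$-Lipschitz in $\theta$. Since $1/q>\alpha/d$, we have $C_AK^{\alpha/d}\varepsilon\le1$ for large $K$. Hence $y^s\in\cS$ by (\ref{bumps}). Moreover,
\begin{equation}\label{collide}
y^s(\cdot,t_j)-y^s(\cdot,t_j')=\varepsilon\varphi_j\qquad(1\le j\le K).
\end{equation}
Take $\varepsilon=c_BK^{-1/q}\log K$. For every fixed design with $n$ points, some pair $t_j,t_j'$ gives the same data with $\delta=0$. Therefore $E_n^{\rm fix}\ge cn^{-1/q}\log n$.
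\end{proof}

\begin{proof}[Proof of Theorem \ref{th:single}]
Choose infinite sequences of pairwise disjoint cubes $A_i\subset\Omega$ and $B_i\subset\Theta$. By part (iii) above, for each $i$ there is $c_i>0$ with the following property. For all large $n$, some code in $\cS$ vanishes outside $A_i\times B_i$ and forces an error of at least $c_in^{-1/q}\log n$, using only $\theta_0\in B_i$ and $\delta=0$.

Choose $n_1<n_2<\cdots$ so large that this applies and $b_{n_i}\le c_i$. Let $y_i^s$ be the code for $n=n_i$, and put $y^s=\sum_iy_i^s$. For each $x$, at most one summand is a nonzero function of $\theta$. For each $\theta$, at most one summand is a nonzero function of $x$. Hence $y^s\in\cS$. Since $y^s(\cdot,\theta)=y_i^s(\cdot,\theta)$ for $\theta\in B_i$, the bound holds at every $n_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:noisy}]
Let $m=\lceil(n/\log n)^{1/(2\kappa+1)}\rceil$. Take the design of Lemma \ref{lem:stable} with at most $m$ points, and replicate each point $\lfloor n/m\rfloor$ times. Let $\xi$ be the largest absolute value of the averaged errors. The Gaussian maximal inequality gives
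\[
\mathbb E\xi\le\sigma\sqrt{2\log(2m)/\lfloor n/m\rfloor}\le Cm^{-\kappa}.
\]
The class $\cZ(y^s)$ is compact in $C(\Omega)$. Let $\tilde\zeta$ be a measurably chosen member with the least maximal deviation from the averaged responses. Then $|\tilde\zeta-\zeta|\le2\xi$ on the design. Lemma \ref{lem:stable}, with $\|f\|_\cN\le2$, gives $\mathbb E\|\tilde\zeta-\zeta\|_\infty\le Cg_mm^{-\kappa}$. This proves both upper bounds.

For the lower bound outside the middle range, use (\ref{star}) with $K=m$ and $\varepsilon=c_0K^{-\kappa}$. Let $P_0$ and $P_j$ be the laws of the data under $\zeta=0$ and $\zeta=\varepsilon\varphi_j$. For any fixed design, at least $K/2$ of the supports contain at most $2n/K$ runs. For these indices,
\[
{\rm KL}(P_j,P_0)\le\frac{n\varepsilon^2}{\sigma^2K}\le\frac{c_0^2\log n}{\sigma^2}\le\frac1{16}\log(K/2)
\]
if $c_0$ is small. The functions in (\ref{star}) are at mutual distance $\varepsilon$. By Fano's method \citep[Theorem 2.5]{T09}, every predictor has error at least $\varepsilon/2$ with probability bounded away from zero under one of these laws. So $R_n\ge cm^{-\kappa}$.

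In the middle range, use the code (\ref{hard}) with $A=\Omega$, $B=\Theta$,
\[
K=\lceil(n\log^2n)^{q/(q+2)}\rceil,\qquad\varepsilon=c_0K^{-1/q}\log K.
\]
For any fixed design, the support of some $\varphi_j$ contains at most $n/K$ runs. By (\ref{collide}), the divergence between the laws of the data under $t_j$ and $t_j'$, with $\delta=0$, is at most $n\varepsilon^2/(2\sigma^2K)\le Cc_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. The two-point argument then gives $R_n\ge\varepsilon/8$, and $\varepsilon\asymp\{(\log n)^q/n\}^{1/(q+2)}$.
\end{proof}

\end{document}
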